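# Detection and localisation of non-sparse change points under arbitrary unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distance-based change point methods for high dimensional data usually assume that the variables are weakly dependent. We determine how much dependence can be tolerated, up to constant factors in the sample size. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the unknown noise covariance and put $V_j=\sum_{i>j}\lambda_i^2$. Consider $n\le p$ independent observations with an isotropic Gaussian mean change of expected squared norm $r^2$, located away from the ends of the sequence. We show that detection needs a sample size of order $\min\{j:j^2r^4\ge V_j\}$ and that exact localisation needs one of order $\min\{j:jr^4\ge V_j\}$. A single method based on interpoint distances attains both. Its level holds for every distribution. Its power and accuracy require only that linear combinations of the variables have bounded kurtosis, and we also bound them for every fixed change direction. The lower bounds apply to all procedures and every spectrum, with Gaussian noise and unknown eigenvectors. In particular, a small constant times $n$ common factors of any strength can be removed at no cost in rate.

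**Keywords:** *Common factors; Exact localisation; High dimensional change point; Interpoint distance; Minimax lower bound; Strong dependence.*

## 1. Introduction

In high-dimensional low-sample-size (HDLSS) data, a change often moves many variables by a small amount each. Interpoint distances suit such non-sparse changes because they add up the evidence from all variables. Drikvandi and Modarres (2025) compare two observations through their distances to the other $n-2$ observations. They argue that a change point can then be located exactly as $p\to\infty$, even with $n$ fixed.

Their theory, like much work following Hall et al. (2005), assumes weak dependence among the variables. For centred Gaussian data with bounded variances, their Assumption (A3) says that $\sum_j\lambda_j^2=o(p^2)$. One factor shared by all variables violates this condition, and the stock prices in their application are a standard example of data with such a factor. We ask what condition is really needed, and how large $n$ must be when weak dependence fails.

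One strategy is to leave the dependence in the data. For a mean change $\delta$ and covariance $\Sigma$, statistics based on squared distances respond to the ratio $n\|\delta\|^2/\|\Sigma\|_F$ (Chen and Qin, 2010; Wang et al., 2022). This rate is minimax when $\delta$ may point along the leading eigenvectors (Liu et al., 2021; Blanchard and Fermanian, 2023). A change spread over many variables need not point that way.

A second strategy is to adjust for the dependence. Barigozzi et al. (2018) fit a factor model, while Li and Xu (2026) and Song et al. (2026) study ridge-regularised scans. In the two-sample problem, Aoshima and Yata (2018) and Wang and Xu (2018) remove a fixed number of dominant eigenvalues. The closest work is Wang (2026). He shows that projecting out estimated principal directions can lose power, and repairs the loss with negative weights or off-diagonal inner products. His tests attain the limiting power for known covariance when there are $o(\sqrt n)$ dominant directions, the other eigenvalues are bounded above and below, the background noise is Gaussian or sub-Gaussian, and the shift is orthogonal to the dominant directions. We are not aware of matching upper and lower bounds for a general spectrum.

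Our contributions are as follows. All concern independent observations, with segments whose lengths are proportional to $n$.

i) We construct a distance-based test whose level holds for every distribution. Under a kurtosis bound, and for $n$ above a constant, we bound its power and the error of an associated location estimate for every $\Sigma$ and every $\delta$. No factor model, eigengap or bound on the eigenvalues is assumed.

ii) For every spectrum, we prove lower bounds for detection and localisation of an isotropic Gaussian change in Gaussian noise with unknown eigenvectors. They match the upper bounds up to constant factors in $n$.

iii) It follows that a number of leading eigenvalues of order $n$ can be ignored, and that this order cannot be increased. If the variables have average variance at most one, an isotropic change of size $a$ per variable is detected with order $a^{-4/3}$ observations and located exactly with order $a^{-2}$ observations, whatever the correlations, provided $n\le p$. Both exponents are optimal. The rate based on $\|\Sigma\|_F$ needs order $a^{-2}$ observations for detection alone.

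Our results give rates, and not the exact limiting power that Wang (2026) obtains in his setting.

Several ingredients come from earlier work. Projecting before scanning is the approach of Wang and Samworth (2018), and splitting followed by self-normalisation is used by Kim and Ramdas (2024). Inner products between disjoint subsamples appear in Yata and Aoshima (2010), and instruments for removing factors go back to Madansky (1964). Inequality (A.1) below is a form of known bounds for random sketches and random sections of ellipsoids (Halko et al., 2011; Hinrichs et al., 2021).

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We put $\langle x,y\rangle_\Sigma=x^T\Sigma y$ and $\|x\|_\Sigma^2=x^T\Sigma x$. The Moore–Penrose inverse of $K$ is $K^+$, and TV denotes total variation distance.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent vectors in $\mathbb R^p$, with $p\ge n$ and distributions $F_1,\dots,F_n$. We test

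$$H_0:F_1=\dots=F_n\qquad\text{against}\qquad H_1:F_1=\dots=F_{\tau-1}\ne F_\tau=\dots=F_n .$$

The location $\tau$ is unknown and satisfies $\theta n\le\tau-1\le(1-\theta)n$ for a given $\theta\in(0,1/2)$. Under $H_1$, define

$$\delta=E(X_n)-E(X_1),\qquad \Sigma=\operatorname{Cov}(X_1)+\operatorname{Cov}(X_n).$$

The two distributions need not be translates of each other.

Let $N=\lfloor\theta n/12\rfloor$ and $m=\lfloor\gamma N\rfloor$, where $\gamma\in(0,1)$ is a tuning constant specified in Section 4. The differences $D_i=X_{n+1-i}-X_i$, $i\le 6N$, are independent and identically distributed. Under $H_1$ they have mean $\delta$ and covariance $\Sigma$. From disjoint groups of them we form

$$Z_i=\frac{D_{2i}-D_{2i-1}}{\sqrt2}\ \ (i\le m),\qquad U_j=\frac{D_{2N+2j}-D_{2N+2j-1}}{\sqrt2}\ \ (j\le N),\qquad Y=\frac1N\sum_{i=4N+1}^{5N}D_i .$$

The vector $Y$ estimates $\delta$, while the $Z_i$ and $U_j$ have mean zero.

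Let $S$ be the span of $Z_1,\dots,Z_m$. We subtract from $Y$ an element of $S$ that cancels the common factors. To choose this element we use the $U_j$, which give an independent estimate of the variance along any direction. Let $K$ be the $N\times m$ matrix with entries $\langle U_j,Z_i\rangle$, and define

$$R_1=Y-\sum_{i=1}^m\beta_iZ_i,\qquad \beta=K^+\big(\langle U_j,Y\rangle\big)_{j\le N}. \tag{1}$$

Thus $R_1$ minimises $\sum_j\langle U_j,R\rangle^2$ over $R\in Y+S$.

This subtraction can also cancel part of the change. When it does, we show that the change is visible within $S$. We therefore also compute Fisher's discriminant direction in $S$,

$$R_2=\sum_{i=1}^m\beta_i'Z_i,\qquad \beta'=(K^TK/N)^+\big(\langle Z_i,Y\rangle\big)_{i\le m}. \tag{2}$$

The remaining $N$ differences give the statistics

$$T_l=\frac{\sum_{i=5N+1}^{6N}\langle R_l,D_i\rangle}{\big(\sum_{i=5N+1}^{6N}\langle R_l,D_i\rangle^2\big)^{1/2}},\qquad l=1,2, \tag{3}$$

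with $0/0=0$. Let $\hat R$ be the direction with the larger $|T_l|$. Put $n'=n-12N$ and $y_i=\langle\hat R,X_{6N+i}\rangle$ for $i\le n'$, and let $\bar y$ be their mean. Our location estimate is

$$\hat\tau=6N+1+\underset{1\le t<n'}{\arg\max}\ \Big|\sum_{i\le t}(y_i-\bar y)\Big|. \tag{4}$$

All these quantities can be computed from the distances $d_{ij}=\|X_i-X_j\|$, because

$$2\langle X_i-X_j,X_k-X_l\rangle=d_{il}^2+d_{jk}^2-d_{ik}^2-d_{jl}^2 .$$

> **Algorithm 1: Single change point detection**
>
> **Input:** The distance matrix, $\theta$, $\gamma$ and a level $\alpha$.
>
> **Step 1:** Compute the coefficients in (1) and (2).
>
> **Step 2:** Reject $H_0$ if $\max(|T_1|,|T_2|)>z_\alpha=\{2\log(4/\alpha)\}^{1/2}$.
>
> **Step 3:** Compute $\hat\tau$ from (4).

The test is valid without moment or dependence conditions. All proofs are in Appendix A.

**Theorem 1.** *Under $H_0$, for every distribution on $\mathbb R^p$, Algorithm 1 rejects with probability at most $\alpha$.*

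## 3. Multiple change point detection

Suppose there are $s\ge0$ change points $\tau_1<\dots<\tau_s$, and that every segment has length at least $\pi n$ for a given $\pi\in(0,1)$. Put $h=\lfloor\pi n/6\rfloor$. We use the windows $(jh,(j+3)h]$, $j=0,1,\dots$, that lie in $(0,n]$. Let $J$ be their number.

> **Algorithm 2: Multiple change point detection**
>
> **Step 1:** Apply the test of Algorithm 1 to each window, with $\theta=1/3$ and level $\alpha/J$.
>
> **Step 2:** Group the rejected windows into connected components, joining two windows when they overlap. Let $\hat s$ be the number of groups.
>
> **Step 3:** Take one window from each group and extend it by $3h$ observations on each side, within $(0,n]$. Compute (4) on the extended window with $\theta=1/3$, and return the estimates in increasing order.

## 4. Finite-sample results

Our assumption on the distributions is the following.

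**(K)** The matrix $\Sigma$ is positive definite, and for some $L\ge3$,
$$E\langle D_1-\delta,v\rangle^4\le L\|v\|_\Sigma^4\qquad\text{for all }v\in\mathbb R^p .$$

This does not restrict the eigenvalues. It covers Gaussian data, multivariate $t$ data with more than four degrees of freedom, and invertible linear transforms of independent variables with bounded kurtosis.

We take $\gamma=2^{-16}L^{-2}$ and $k=\lfloor\gamma m\rfloor$. Let $n_0=n_0(\alpha,\theta,L)$ be such that $k\ge1$ and $N>2z_\alpha^2$ for $n\ge n_0$. Then $k$ is of order $n$. Constants $c,C$ depend only on $\alpha,\theta,L$, and constants $c_\eta,C_\eta$ also depend on $\eta\in(0,1)$.

With $\lambda_1\ge\dots\ge\lambda_p$ the eigenvalues of $\Sigma$, define

$$V_j=\sum_{i>j}\lambda_i^2,\qquad \kappa=\sqrt{V_k/k},\qquad \rho=\delta^T(\Sigma+\kappa I)^{-1}\delta . \tag{5}$$

The method uses none of these quantities. Since $k\lambda_{2k}^2\le V_k$, we have $\lambda_{2k}\le\kappa$. Hence, if $\delta_\perp$ is the component of $\delta$ orthogonal to the $2k$ leading eigenvectors,

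$$\frac{\|\delta_\perp\|^2}{2\kappa}\le\rho\le\frac{\|\delta\|^2}{\kappa}. \tag{6}$$

We measure the quality of a direction by $q(R)=\langle R,\delta\rangle^2/\|R\|_\Sigma^2$, with $q(0)=0$. The next theorem is the main step towards the upper bounds.

**Theorem 2.** *Assume $H_1$, (K) and $n_0\le n\le p$. If $n\rho^2\ge C_\eta$, then with probability at least $1-\eta-2e^{-cn}$,*
$$\max\{q(R_1),q(R_2)\}\ge c_\eta\frac{\rho^2}{1+\rho}.$$

**Theorem 3.** *Assume $H_1$, (K) and $n_0\le n\le p$. If $n\rho^2\ge C_\eta$, then with probability at least $1-\eta-Ce^{-cn}$, Algorithm 1 rejects $H_0$ and*
$$|\hat\tau-\tau|\le C_\eta\frac{1+\rho}{\rho^2}.$$
*In particular, $\hat\tau=\tau$ on this event once $\rho$ exceeds a constant depending on $\alpha,\theta,L,\eta$.*

Suppose a fixed fraction of $\|\delta\|^2$ lies in $\delta_\perp$. By (6), the detection condition is then that $n^2\|\delta\|^4/V_k$ is large, and the localisation error is at most of order $V_k/(n\|\delta\|^4)$. The $k$ largest eigenvalues play no part.

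We next show that no procedure does substantially better. Fix a positive spectrum $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. For $v\in\{0,1\}^n$, let $P_v$ be the joint law of

$$X_i=v_i\delta+2^{-1/2}O\Lambda^{1/2}g_i,\qquad i=1,\dots,n. \tag{7}$$

Here $\delta\sim N(0,r^2I_p/p)$, the orthogonal matrix $O$ is uniformly distributed, the $g_i$ are $N(0,I_p)$, and all are independent. Given $O$, we have $\Sigma=O\Lambda O^T$. Write $P_0$ for the case $v=0$ and $P_\tau$ for the case $v_i=1\{i\ge\tau\}$.

**Theorem 4.** *There is an absolute constant $C_0$ such that, for $n\ge2$, $p>12n$, every positive spectrum and all $v,v'\in\{0,1\}^n$,*
$$\mathrm{TV}(P_v,P_{v'})\le C_0\,\frac{r^2\,\|vv^T-v'v'^T\|_F}{\sqrt{V_{12n}}}.$$
*Consequently,*
$$\mathrm{TV}(P_0,P_\tau)\le C_0\frac{nr^2}{\sqrt{V_{12n}}},\qquad \mathrm{TV}(P_\tau,P_{\tau+d})\le C_0\frac{\sqrt{2nd}\,r^2}{\sqrt{V_{12n}}}.$$

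These bounds concern the full data, and they apply to procedures that know $\Lambda$ and $r$. If $d\le V_{12n}/(8C_0^2nr^4)$, the second bound shows that every estimator errs by at least $d/2$, with probability at least $1/4$, under $P_\tau$ or under $P_{\tau+d}$.

To compare the two theorems, define

$$n_{\rm det}=\min\{j\ge1:j^2r^4\ge V_j\},\qquad n_{\rm loc}=\min\{j\ge1:jr^4\ge V_j\}.$$

**Corollary 1.** *Fix any positive spectrum and $r>0$, and let $2\le n\le p$.*

*(a) Suppose $X_i=\mu+1\{i\ge\tau\}\delta+e_i$, with $\tau$ as in Section 2. Let the $e_i$ be independent and identically distributed, satisfy (K) and give $\Sigma$ this spectrum. Let $\delta\sim N(0,r^2I_p/p)$ be independent of them. If $n\ge C_\eta n_{\rm det}$, Algorithm 1 rejects with probability at least $1-\eta$. If $n\ge C_\eta n_{\rm loc}$, then $P(\hat\tau=\tau)\ge1-\eta$.*

*(b) In model (7), if $n\le c_\eta n_{\rm det}$, the power of any test exceeds its size by at most $\eta$. If $n\le c_\eta n_{\rm loc}$, then for any estimator and any two adjacent locations, the probability of exact recovery is at most $(1+\eta)/2$ at one of them.*

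The next two corollaries concern fixed changes. In both, "succeeds" means with probability at least $1-\eta-Ce^{-cn}$.

**Corollary 2.** *Assume $H_1$, (K), $n_0\le n\le p$, $\operatorname{tr}\Sigma\le p$ and $\|\delta_\perp\|^2\ge a^2p$. Detection succeeds if $n\ge C_\eta a^{-4/3}$, and exact localisation succeeds if $n\ge C_\eta a^{-2}$.*

*Conversely, if $p\ge24n$, there is a spectrum with trace at most $p$ for which model (7) with $r^2=a^2p$ satisfies*
$$\mathrm{TV}(P_0,P_\tau)\le Ca^2n^{3/2},\qquad \mathrm{TV}(P_\tau,P_{\tau+1})\le Ca^2n .$$

**Corollary 3.** *Assume $H_1$, (K) and $n_0\le n\le p$. Let $\Sigma=\Sigma_0+\Sigma_1$ with both terms positive semidefinite, $\operatorname{rank}\Sigma_0\le k$ and $\|\Sigma_1\|\le\sigma^2$. Let $\delta_*$ be the component of $\delta$ orthogonal to the range of $\Sigma_0$. Detection succeeds if $\|\delta_*\|^2\ge C_\eta\sigma^2\sqrt p/n$, and exact localisation succeeds if $\|\delta_*\|^2\ge C_\eta\sigma^2\sqrt{p/n}$.*

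By Theorem 4 with a constant spectrum and $p\ge24n$, these are the optimal rates for independent variables.

We finally turn to Algorithm 2. Let $\rho_l$ be the quantity (5) for the two segments that meet at $\tau_l$, with $k$ computed for a sequence of length $3h$ and $\theta=1/3$.

**Theorem 5.** *In the setting of Section 3, suppose (K) holds for each pair of adjacent segments and $n_0\le n\le p$. If $n\rho_l^2\ge C_\eta$ for all $l$, then with probability at least $1-\alpha-\eta-Ce^{-cn}$,*
$$\hat s=s\qquad\text{and}\qquad|\hat\tau_l-\tau_l|\le C_\eta\frac{1+\rho_l}{\rho_l^2}\quad\text{for all }l .$$
*Here $n_0$ and the constants also depend on $\pi$.*

**Remark 1.** Fix $n\ge n_0$ and let $p\to\infty$ with $\|\delta_\perp\|^2$ of order $p$. If $V_k=o(p^2)$, then $\rho\to\infty$, and Theorem 3 gives $\limsup P(\hat\tau\ne\tau)\le Ce^{-cn}$. So the weak dependence condition is needed only for the eigenvalues after the $k$th.

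Some exponential term is unavoidable. Let $X_i=(1\{i\ge\tau\}-\frac12)\delta+\frac12\epsilon_iu+g_i$, with independent random signs $\epsilon_i$, $u\perp\delta$ and $\|u\|^2=\|\delta\|^2=p$. With probability $2^{-n}$ the signs form a step at another location $\tau'$. The same data then arise from a change $u$ at $\tau'$ with a factor along $\delta$. The error probabilities in these two models sum to at least $2^{-n}$.

**Remark 2.** Other distributional changes can be sought by replacing each variable $x$ with $(x,x^2,\dots,x^d)$. If both distributions have log-concave densities, the transformed data satisfy (K) with $L$ depending only on $d$. This follows from the equivalence of moments of polynomials under log-concave measures (Carbery and Wright, 2001). Theorems 2 and 3 then apply with $\delta$ and $\Sigma$ computed for the transformed data.

## 5. Concluding remarks

For an isotropic non-sparse change, the effect of dependence among the variables is described by the sum of the squared eigenvalues beyond an index of order $n$. Under a kurtosis bound, one distribution-free method adapts to this quantity for both detection and exact localisation, using only the distance matrix.

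The results have limitations. The constants in our proofs, including $1/\gamma$ and $n_0$, are far too large to guide tuning, and we have not studied the method numerically. The lower bound averages over the direction of the change. For special directions, such as a dominant eigenvector, an unadjusted test can be more powerful than Theorem 3 guarantees for ours. Serial dependence, short segments and power without Assumption (K) are not covered.

## Appendix A: Technical proofs

### Appendix A.1: Proof of Theorem 1

Under $H_0$ the differences in (3) are independent, symmetric and independent of $R_1,R_2$. Given $R_l$ and the absolute values $|\langle R_l,D_i\rangle|$, the statistic $T_l$ is a sum of independent random signs whose squared weights sum to at most one (Efron, 1969). Hoeffding's inequality gives $P(|T_l|>z_\alpha)\le2e^{-z_\alpha^2/2}=\alpha/2$. A union bound completes the proof. ∎

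### Appendix A.2: A small ball lemma

Let $Z$ have the common law of the $Z_i$ and $U_j$. It has mean zero and covariance $\Sigma$. By (K),

$$E\langle Z,v\rangle^4\le\tfrac12(L+3)\|v\|_\Sigma^4\le L\|v\|_\Sigma^4 .$$

Applying the Cauchy–Schwarz inequality to pairs of coordinates gives $E\|AZ\|^4\le L(E\|AZ\|^2)^2$ for every matrix $A$.

The following lemma uses the method of Koltchinskii and Mendelson (2015).

**Lemma 1.** *Let $Z_1,\dots,Z_M$ be independent copies of $Z$, and let $\xi=M^{-1/2}\sum_i\epsilon_iZ_i$ with independent random signs $\epsilon_i$. Let $\mathcal U$ be a set of vectors with $\|u\|_\Sigma=1$ such that*
$$E\sup_{u\in\mathcal U}\langle\xi,u\rangle^2\le 2^{-14}L^{-2}M .$$
*Then, with probability at least $1-e^{-M/(32L^2)}$, we have $M^{-1}\sum_i\langle Z_i,u\rangle^2\ge1/(64L)$ for all $u\in\mathcal U$.*

*Proof.* Let $\psi(t)=\min\{1,(4|t|-1)_+\}$. This function is 4-Lipschitz and satisfies $1\{|t|\ge1/2\}\le\psi(t)\le16t^2$. The Paley–Zygmund inequality gives $E\psi(\langle Z,u\rangle)\ge1/(2L)$.

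Let $\Xi$ be the supremum over $\mathcal U$ of $|M^{-1}\sum_i\psi(\langle Z_i,u\rangle)-E\psi(\langle Z,u\rangle)|$. Symmetrisation and contraction give

$$E\,\Xi\le16M^{-1/2}E\sup_u|\langle\xi,u\rangle|\le1/(8L).$$

By the bounded differences inequality, $\Xi\le1/(4L)$ with the stated probability. On this event, $16M^{-1}\sum_i\langle Z_i,u\rangle^2\ge1/(4L)$ for all $u\in\mathcal U$. ∎

### Appendix A.3: Proof of Theorem 2

We write $x\lesssim y$ for $x\le C_\eta y$. We apply Markov's inequality to at most ten moments or conditional moments, allowing failure probability $\eta/10$ each time. Write $Y=\delta+N^{-1/2}\xi$, where $\xi$ has mean zero and covariance $\Sigma$ and is independent of the $Z_i$ and $U_j$.

**Step 1: the space $S$.** Put $\mathcal Zx=(\langle Z_i,x\rangle)_{i\le m}$ and

$$\mathcal U=\{\Sigma^{1/2}w:\|\Sigma w\|=1,\ \kappa\|w\|\le1\}.$$

For such $w$ we have $\|(\Sigma^2+\kappa^2I)^{1/2}w\|^2\le2$. By the Cauchy–Schwarz inequality, the expected supremum in Lemma 1 is at most

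$$2\sum_j\frac{\lambda_j^2}{\lambda_j^2+\kappa^2}\le2\Big(k+\frac{V_k}{\kappa^2}\Big)=4k\le2^{-14}L^{-2}m .$$

Apply the lemma to those $w$ with $\|\Sigma w\|>\kappa\|w\|$, after rescaling. With probability at least $1-e^{-cn}$,

$$\|\Sigma w\|\le\kappa\|w\|+Cm^{-1/2}\|\mathcal Z\Sigma^{1/2}w\|\qquad\text{for all }w. \tag{A.1}$$

We work on this event.

Let $P$ be the projection onto $S$ that is orthogonal for $\langle\cdot,\cdot\rangle_\Sigma$. Put $Q=I-P$ and $B=\Sigma^{1/2}Q\Sigma^{1/2}$. Then $B=\Pi\Sigma$, where $\Pi$ is the Euclidean projection onto $(\Sigma^{1/2}S)^\perp$.

Every $w$ in the range of $\Pi$ has $\mathcal Z\Sigma^{1/2}w=0$. So (A.1) gives $\|\Sigma\Pi\|\le\kappa$. The $j$th singular value of $B$ is also at most $\lambda_j$. Therefore

$$\|B\|\le\kappa,\qquad\|B\|_F^2\le k\kappa^2+V_k=2k\kappa^2\le N\kappa^2. \tag{A.2}$$

Write $\delta=\Sigma^{1/2}w_0+b_0$, where

$$w_0=\Sigma^{1/2}(\Sigma+\kappa I)^{-1}\delta,\qquad b_0=\kappa(\Sigma+\kappa I)^{-1}\delta .$$

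Then $\|w_0\|^2\le\rho$ and $\|b_0\|_\Sigma^2\le\kappa^2\rho$. It follows that

$$\|Q\delta\|_\Sigma\le\|Bw_0\|+\|b_0\|_\Sigma\le2\kappa\sqrt\rho. \tag{A.3}$$

**Step 2: splitting the change.** Let $x_1=P\Sigma^{-1}\delta$, $\nu=\|x_1\|_\Sigma^2$ and $\delta_2=\delta-\Sigma x_1$. For $x\in S$ we have $\langle x,\delta\rangle=\langle x,x_1\rangle_\Sigma$. Hence $\mathcal Z\delta_2=0$, and for every $y$,

$$\langle Qy,\delta\rangle=\langle Qy,\delta_2\rangle+\langle Qy,x_1\rangle_\Sigma=\langle y,\delta_2\rangle. \tag{A.4}$$

The triangle inequality for the norm defined by $(\Sigma+\kappa I)^{-1}$ gives $\rho\le2\nu+2\|\delta_2\|^2/\kappa$. Thus

$$\langle\delta,\delta_2\rangle=\|\delta_2\|^2+\langle x_1,\delta_2\rangle_\Sigma\ge\kappa(\rho/2-\nu)-\sqrt\nu\,\|\delta_2\|_\Sigma. \tag{A.5}$$

Apply (A.1) to $w=w_0-\Sigma^{1/2}x_1$. Here $\Sigma^{1/2}w=\delta_2-b_0$, so $\mathcal Z\Sigma^{1/2}w=-\mathcal Zb_0$. The vector $b_0$ is deterministic and $E\|\mathcal Zb_0\|^2\le m\kappa^2\rho$. We obtain

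$$\|\delta_2\|_\Sigma\le\|\Sigma w\|+\|b_0\|_\Sigma\lesssim\kappa(\sqrt\rho+\sqrt\nu). \tag{A.6}$$

**Step 3: the least squares fit.** Condition on the $Z_i$. Choose a basis $e_1,\dots,e_d$ of $S$ that is orthonormal for $\langle\cdot,\cdot\rangle_\Sigma$, so that $d\le m$. Put

$$f_j=(\langle U_j,e_l\rangle)_{l\le d},\qquad \Gamma=\frac1N\sum_jf_jf_j^T,\qquad g=(\langle\delta,e_l\rangle)_{l\le d},\qquad \chi(y)=\frac1N\sum_jf_j\langle U_j,Qy\rangle .$$

Then $\|g\|^2=\nu$. For the set $\{u\in S:\|u\|_\Sigma=1\}$, the expected supremum in Lemma 1 is $d\le\gamma N$. So $\Gamma\succeq I/(64L)$ with probability at least $1-e^{-cn}$, and we work on this event too.

The summands of $\chi(y)$ have mean zero because $\langle e_l,Qy\rangle_\Sigma=0$. Hence, for fixed $y$,

$$E\|\chi(y)\|^2\le\frac{Ld}N\|Qy\|_\Sigma^2\le\|Qy\|_\Sigma^2. \tag{A.7}$$

Solving the least squares problem gives

$$R_1=QY-\sum_l\{\Gamma^{-1}\chi(Y)\}_l\,e_l .$$

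By (A.2) and (A.3), $E\|QY\|_\Sigma^2=\|Q\delta\|_\Sigma^2+\|B\|_F^2/N\le\kappa^2(4\rho+1)$. Together with (A.7), this yields

$$\|R_1\|_\Sigma^2\lesssim\kappa^2(1+\rho). \tag{A.8}$$

By (A.4),

$$\langle R_1,\delta\rangle=\langle\delta,\delta_2\rangle+\frac{\langle\xi,\delta_2\rangle}{\sqrt N}-g^T\Gamma^{-1}\chi(\delta)-\frac{g^T\Gamma^{-1}\chi(\xi)}{\sqrt N}. \tag{A.9}$$

We have $|\langle\xi,\delta_2\rangle|\lesssim\|\delta_2\|_\Sigma$. By (A.3) and (A.7), we also have $|g^T\Gamma^{-1}\chi(\delta)|\lesssim\kappa\sqrt{\nu\rho}$.

For the last term, put $t_j=f_j^T\Gamma^{-1}g$ and $b_j=\Sigma^{1/2}Q^TU_j$, and let $\Omega=(\langle b_i,b_j\rangle)_{i,j\le N}$. Then $\sum_jt_j^2=Ng^T\Gamma^{-1}g\lesssim N\nu$. Averaging over $\xi$ only,

$$E_\xi\{g^T\Gamma^{-1}\chi(\xi)\}^2=\frac1{N^2}\Big\|\sum_jt_jb_j\Big\|^2\lesssim\frac\nu N\|\Omega\|_F .$$

The $b_j$ are independent and centred, with covariance $B^TB$. By (A.2),

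$$E\|\Omega\|_F^2\le NL\|B\|_F^4+N^2\|B\|^2\|B\|_F^2\le(L+1)N^3\kappa^4 .$$

So the last term of (A.9) has absolute value $\lesssim\kappa\sqrt\nu\,N^{-1/4}$.

**Step 4: two cases.** Let $\varepsilon\in(0,1)$, and suppose first that $\nu\le\varepsilon\rho$. Combining (A.5), (A.6) and the bounds on (A.9),

$$\langle R_1,\delta\rangle\ge\kappa\rho\Big\{\frac12-C_\eta\sqrt\varepsilon-C_\eta(N\rho^2)^{-1/4}\Big\}.$$

The constant here does not depend on $\varepsilon$. Fix $\varepsilon$ so that $C_\eta\sqrt\varepsilon\le1/8$. If $N\rho^2$ is large enough, the right side is at least $\kappa\rho/4$. Then (A.8) gives $q(R_1)\gtrsim\rho^2/(1+\rho)$.

Now suppose that $\nu>\varepsilon\rho$. In the basis $(e_l)$, the vector $R_2$ has coordinates $\Gamma^{-1}(g+N^{-1/2}\zeta)$. Here $\zeta=(\langle\xi,e_l\rangle)_{l\le d}$ is centred, has identity covariance and is independent of $\Gamma$.

Put $t=g^T\Gamma^{-1}g$. Since $E(g^T\Gamma g)=\nu$, the Cauchy–Schwarz inequality gives

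$$t\ge\frac{\nu^2}{g^T\Gamma g}\gtrsim\nu\gtrsim\rho .$$

Also $\|\Gamma^{-1}g\|^2\lesssim t$ and $\|\zeta\|^2\lesssim N$. Consequently,

$$|\langle R_2,\delta\rangle-t|\lesssim\sqrt{t/N},\qquad\|R_2\|_\Sigma^2\lesssim1+t .$$

Because $Nt\gtrsim N\rho\ge(N\rho^2)^{1/2}$ is large, $\langle R_2,\delta\rangle\ge t/2$. Hence $q(R_2)\gtrsim t^2/(1+t)\gtrsim\rho^2/(1+\rho)$. ∎

### Appendix A.4: Proof of Theorem 3

We use a fixed number of events of probability at most $\eta$ and rescale $\eta$ at the end.

**Testing and selection.** Condition on $R_1,R_2$ satisfying the conclusion of Theorem 2. Put $q_l=q(R_l)$ and $q_*=\max(q_1,q_2)$. If $n\rho^2$ is large, so is $Nq_*$, because $N\rho^2/(1+\rho)\ge\frac12(N\rho^2)^{1/2}$ whenever $N\rho^2\ge1$.

For $R_l\ne0$, the $N$ values $\langle R_l,D_i\rangle/\|R_l\|_\Sigma$ in (3) have mean $\pm\sqrt{q_l}$ and variance one. Let $\hat\mu_l$ and $\hat\sigma_l^2$ be their sample mean and variance, with divisor $N$, and put $t_l=\sqrt N|\hat\mu_l|/\hat\sigma_l$.

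Markov's inequality gives $\sqrt N\,\big||\hat\mu_l|-\sqrt{q_l}\big|\le C_\eta$ and $\hat\sigma_l\le C_\eta$. The quantity $N\hat\sigma_l^2$ is at least half the sum of squared differences within $\lfloor N/2\rfloor$ disjoint pairs. Lemma 1, applied to a single vector, therefore gives $\hat\sigma_l\ge c$ with probability at least $1-e^{-cn}$. Thus

$$c_\eta(\sqrt{Nq_l}-C_\eta)\le t_l\le C(\sqrt{Nq_l}+C_\eta).$$

These bounds also hold when $R_l=0$, with $t_l=0$.

Now $T_l^2=t_l^2/(1+t_l^2/N)$ is increasing in $t_l$. Since $N>2z_\alpha^2$ and $Nq_*$ is large, the test rejects. The selected direction has the larger $t_l$, so the displayed bounds give

$$q:=q(\hat R)\ge c_\eta q_*\ge c_\eta\frac{\rho^2}{1+\rho}. \tag{A.10}$$

**Localisation.** The observations in (4) are independent of $\hat R$. Condition on $\hat R$ and rescale it so that $\|\hat R\|_\Sigma=1$ and $\langle\hat R,\delta\rangle=-\sqrt q$. The $y_i$ are then independent with variance at most one. Their mean drops by $\sqrt q$ after the index $t_0=\tau-1-6N$. Both $t_0$ and $n'-t_0$ are at least $\theta n/2$.

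Put $W_t=\sum_{i\le t}(y_i-Ey_i)$. Then

$$\sum_{i\le t}(y_i-\bar y)=M_t+W_t-\frac t{n'}W_{n'},\qquad M_t=\frac{\sqrt q}{n'}\min\{t(n'-t_0),\,t_0(n'-t)\}.$$

We have $M_t\ge0$, $M_{t_0}\ge\theta n\sqrt q/4$ and $M_{t_0}-M_t\ge\theta\sqrt q\,|t-t_0|/2$.

Suppose the maximiser $t$ in (4) satisfies $|t-t_0|\ge d$, where $1\le d\le n'$. According to the sign of the sum at $t$, either

$$4\max_u|W_u|\ge\frac{\theta n\sqrt q}4\qquad\text{or}\qquad\frac{|W_t-W_{t_0}|}{|t-t_0|}+\frac{|W_{n'}|}{n'}\ge\frac{\theta\sqrt q}2 .$$

By Kolmogorov's inequality, the first event has probability at most $C/(nq)$. For the second, the inequality of Hájek and Rényi (1955) gives

$$P\Big(\max_{u\ge d}\frac{|W_{t_0\pm u}-W_{t_0}|}u\ge x\Big)\le\frac2{dx^2}$$

for each sign, and Chebyshev's inequality controls $W_{n'}$. Hence

$$P(|\hat\tau-\tau|\ge d\mid\hat R)\le\frac C{dq}\qquad\text{for all integers }d\ge1 .$$

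Take $d$ to be the least integer exceeding $C/(\eta q)$ and use (A.10). ∎

### Appendix A.5: Proof of Theorem 4

Constants in this proof are absolute. For a symmetric matrix $H$, let $\partial_H$ denote differentiation in direction $H$. Test functions $\varphi$ are smooth, compactly supported and bounded by one.

We first bound the Fisher information of a Gaussian Gram matrix under translation.

**Lemma 2.** *Let $M=6n$, and let $x_j\sim N(0,\lambda_jI_n+a^2vv^T)$, $j\le M$, be independent with $\lambda_j\ge\lambda_*>0$. Put $W=\sum_jx_jx_j^T$. There are centred random variables $\mathcal J(H)$, linear in $H$, such that for all test functions*
$$E\,\partial_H\varphi(W)=E\{\varphi(W)\mathcal J(H)\},\qquad E\,\mathcal J(H)^2\le\frac{C\|H\|_F^2}{n\lambda_*^2}.$$

*Proof.* Write $x_j=\sqrt{\lambda_j}(g_j+\beta_jv)$, with $g_j$ standard Gaussian and $\beta_j$ independent centred Gaussian scalars. Condition on $\beta$. Then $W=G\Lambda G^T$, where $\Lambda=\operatorname{diag}(\lambda_j)$ and the $n\times M$ matrix $G$ is standard Gaussian plus $v\beta^T$.

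Restricting $G$ to $M-1$ orthonormal directions in $\beta^\perp$ shows that $GG^T\succeq G_0G_0^T$ for a standard Gaussian $n\times(M-1)$ matrix $G_0$. Proposition 10.4 of Halko et al. (2011) gives

$$P\Big\{\|G_0^+\|\ge t\,\frac{e\sqrt{6n}}{5n}\Big\}\le t^{-5n},\qquad t\ge1 .$$

So the smallest singular value $\sigma$ of $G$ satisfies $E\sigma^{-4}\le C/n^2$.

Put $\Phi=(GG^T)^{-1}G$ and $\Psi=\frac12H\Phi\Lambda^{-1}$. The derivative of $W$ when $G$ moves in direction $\Psi$ is $\Psi\Lambda G^T+G\Lambda\Psi^T=H$. The derivative of $\Phi$ in a direction $\dot G$ is

$$(GG^T)^{-1}\dot G(I-G^T\Phi)-\Phi\dot G^T\Phi .$$

A linear map $\dot G\mapsto A_1\dot GA_2$ has Hilbert–Schmidt norm $\|A_1\|_F\|A_2\|_F$, and $I-G^T\Phi$ is an orthogonal projection. Hence

$$\|\Psi\|_F\le\frac{\|H\|_F}{2\lambda_*\sigma},\qquad\|\nabla\Psi\|_{HS}\le\frac{\sqrt M\,\|H\|_F}{\lambda_*\sigma^2}.$$

Both quantities are square integrable, and $\Psi$ is smooth outside an algebraic set of codimension at least two. Therefore $\Psi$ belongs to the Gaussian Sobolev space $W^{1,2}$.

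Let $\mathcal J(H)$ be its Gaussian divergence. It is centred, satisfies the stated integration by parts formula, and obeys $E\mathcal J(H)^2\le E\|\Psi\|_F^2+E\|\nabla\Psi\|_{HS}^2$ (Nualart, 2006, Proposition 1.3.1). This gives the bound. ∎

**Reduction to Gram matrices.** Multiply the data by $\sqrt2$. Put $a^2=2r^2/p$, $A=vv^T$, $A'=v'v'^T$, $\Delta=A'-A$ and $V=V_{12n}$. We may assume that $v\ne v'$, so that $\|\Delta\|_F\ge1$. We may also assume that $a^2p\le\sqrt V$, since otherwise the claim is trivial.

Each $P_v$ is invariant under rotations of $\mathbb R^p$. So the conditional law of the data given their Gram matrix does not depend on $v$, and it suffices to compare the Gram matrices. In the eigenbasis of $\Sigma$, the Gram matrix under $P_v$ is $\sum_{j\le p}x_jx_j^T$ with independent $x_j\sim N(0,\lambda_jI_n+a^2A)$.

Let $\ell^2=V/(2p)$. Call $j$ *large* if $\lambda_j\ge\ell$ and *small* otherwise. We replace $A$ by $A'$ first at the large indices and then at the small ones. In both steps we follow the path $A_t=A+t\Delta$, $0\le t\le1$.

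**Large indices.** The Fisher information for $t$ in one vector $x_j$ is at most $a^4\|\Delta\|_F^2/(2\lambda_j^2)$. Information adds over independent vectors, and total variation is at most half the integral of its square root. So the first replacement costs at most

$$\frac{Ca^2\|\Delta\|_F\sqrt p}\ell\le\frac{Ca^2p\|\Delta\|_F}{\sqrt V}. \tag{A.11}$$

**Smoothing by the large indices.** Let the large indices be $1,\dots,p_1$. The small indices contribute at most $p\ell^2=V/2$ to $V$. Hence $\sum_{2M<j\le p_1}\lambda_j^2\ge V/2$, where $M=6n$.

Divide the large indices into consecutive complete blocks of length $M$, leaving a remainder. The smallest eigenvalue of block $b$ is $\lambda_{bM}$, and

$$2M\lambda_{bM}^2\ge\sum_{bM<j\le(b+2)M}\lambda_j^2 .$$

Thus the sum of $M\lambda_{bM}^2$ over odd $b$ is at least $V/4$, and so is the sum over even $b$.

As in Stam (1959), average the variables from Lemma 2 over the odd blocks, with weights proportional to $\lambda_{bM}^2$. Do the same for the even blocks. This gives independent linear maps $\mathcal J_1,\mathcal J_2$, each satisfying the integration by parts formula for its own part of the Gram matrix, with

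$$E\,\mathcal J_i(H)^2\le C\|H\|_F^2/V .$$

Let $W_{\rm large}$ be the sum of $x_jx_j^T$ over the large indices, and put $f(W)=E\varphi(W_{\rm large}+W)$. Then

$$\partial_Hf=E\{\varphi\,\mathcal J_1(H)\},\qquad\partial_H\partial_{H'}f=E\{\varphi\,\mathcal J_1(H)\mathcal J_2(H')\}.$$

Take an orthonormal basis $(H_i)$ of the symmetric matrices. By independence, for any coefficients $c_{ij}$,

$$E\Big\{\sum_{i,j}c_{ij}\mathcal J_1(H_i)\mathcal J_2(H_j)\Big\}^2\le\frac C{V^2}\sum_{i,j}c_{ij}^2 .$$

It follows that, at every point,

$$\|\nabla f\|_F\le C/\sqrt V,\qquad\|\nabla^2f\|_{HS}\le C/V. \tag{A.12}$$

**Small indices.** Let $W_t=\sum_{j\ \rm small}x_jx_j^T$, with independent $x_j\sim N(0,\lambda_jI+a^2A_t)$. Write $\Delta=\sum_{i=1}^2\omega_iu_iu_i^T$ with unit vectors $u_i$ and $|\omega_1|+|\omega_2|\le\sqrt2\|\Delta\|_F$. Put $H_{ij}=u_ix_j^T+x_ju_i^T$. Gaussian interpolation gives

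$$\frac d{dt}Ef(W_t)=\frac{a^2}2\sum_{i=1}^2\omega_i\sum_{j\ \rm small}E\big\{2\partial_{u_iu_i^T}f(W_t)+\partial_{H_{ij}}^2f(W_t)\big\}.$$

The linear map $x\mapsto u_ix^T+xu_i^T$ has norm at most two. Hence $\|\sum_jH_{ij}\otimes H_{ij}\|_{HS}\le4\|W_t\|_F$. By (A.12),

$$\Big|\frac d{dt}Ef(W_t)\Big|\le Ca^2\|\Delta\|_F\Big(\frac p{\sqrt V}+\frac{E\|W_t\|_F}V\Big). \tag{A.13}$$

The covariance of each small $x_j$ has Frobenius norm at most $\ell\sqrt n+a^2n$ and trace at most $n(\ell+a^2)$. Expanding $\|W_t\|_F^2=\sum_{i,j}\langle x_i,x_j\rangle^2$ gives

$$E\|W_t\|_F^2\le Cp^2(\ell\sqrt n+a^2n)^2+pn^2(\ell+a^2)^2 .$$

Since $n\le p$, $\ell\sqrt p\le\sqrt V$ and $a^2p\le\sqrt V$, we obtain $E\|W_t\|_F\le Cp\sqrt V$. So (A.13) is at most $Ca^2p\|\Delta\|_F/\sqrt V$.

Integrate over $t$, take the supremum over $\varphi$ and add (A.11). This proves the first claim. For the two consequences, note that $\|vv^T\|_F\le n$. Also, if $v$ and $v'$ are steps whose locations differ by $d$, then $vv^T$ and $v'v'^T$ differ in at most $2nd$ entries. ∎

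### Appendix A.6: Proofs of Corollaries 1–3

**Corollary 1(a).** Since $2k\le p/2$, we have $\|\delta_\perp\|^2\ge r^2/4$ with probability at least $1-e^{-cp}$. On this event, (6) gives $\rho^2\ge kr^4/(64V_k)$.

If $n\ge C_\eta n_{\rm det}$, then $k\ge n_{\rm det}$, so $V_k\le n_{\rm det}^2r^4$. Thus $n\rho^2\ge c(n/n_{\rm det})^2$. If $n\ge C_\eta n_{\rm loc}$, then similarly $V_k\le n_{\rm loc}r^4$ and $\rho^2\ge cn/n_{\rm loc}$.

In either case, apply Theorem 3 conditionally on $\delta$, with $\eta/2$ in place of $\eta$. Taking $C_\eta$ large also ensures that $n\ge n_0$ and that the exponential terms total at most $\eta/2$.

**Corollary 1(b).** Let $b\ge12$ be an integer. If $bn<n_{\rm det}$, then $V_{12n}\ge V_{bn}>b^2n^2r^4$. In particular $p>12n$, and Theorem 4 gives $\mathrm{TV}(P_0,P_\tau)\le C_0/b$. If $bn<n_{\rm loc}$, then $V_{12n}>bnr^4$ and $\mathrm{TV}(P_\tau,P_{\tau+1})\le C_0\sqrt{2/b}$. Choose $b$ so that both bounds are at most $\eta$.

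**Corollary 2.** We have $V_k\le\lambda_k\operatorname{tr}\Sigma\le p^2/k$. So $\kappa\le p/k$, and (6) gives $\rho\ge a^2k/2$. Apply Theorem 3.

For the converse, take $24n$ eigenvalues equal to $p/(48n)$ and the others equal to $1/2$. The trace is at most $p$, and $V_{12n}\ge p^2/(192n)$. Apply Theorem 4.

**Corollary 3.** Weyl's inequality gives $\lambda_{k+1}\le\sigma^2$, so $\kappa\le\sigma^2\sqrt{p/k}$. By the Cauchy–Schwarz inequality,

$$\rho\ge\frac{\langle\delta_*,\delta\rangle^2}{\delta_*^T(\Sigma+\kappa I)\delta_*}\ge\frac{\|\delta_*\|^2}{\sigma^2+\kappa}\ge\frac{\|\delta_*\|^2}{2\sigma^2}\sqrt{\frac kp}.$$

Apply Theorem 3. ∎

### Appendix A.7: Proof of Theorem 5

Both $s$ and $J$ are bounded in terms of $\pi$. Say that a window *straddles* $\tau_l$ if it contains both $\tau_l-1$ and $\tau_l$.

By Theorem 1, with probability at least $1-\alpha$ no window that lies within a single segment is rejected. Each change point lies in the middle third of some window. Theorem 3 shows that this window is rejected, except on an event of probability at most $\eta/(4s)+Ce^{-cn}$.

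Windows straddling the same change point overlap. Since segments have length at least $6h$, windows straddling different change points are disjoint. On the events above, the groups therefore correspond one to one to the change points.

At most three windows straddle $\tau_l$. The extension of each has length $9h$, lies in $(0,n]$, contains no other change point and has $\tau_l$ in its middle third. Passing from length $3h$ to $9h$ does not decrease $k$, and so does not decrease $\rho_l$.

Apply Theorem 3 to each of these at most $3s$ deterministic intervals, with $\eta/(4s)$ in place of $\eta$. A union bound completes the proof. ∎
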